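\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=1.4in]{geometry}

\newtheorem{example}{Example}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{corollary}[example]{Corollary}
\newtheorem{lemma}[example]{Lemma}
\newtheorem{definition}[example]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Causation from Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

Much of the work on out-of-distribution generalization rests on one belief: what stays invariant across environments is what is causal.
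Half of this belief is elementary.
If the data come from a Structural Equation Model (SEM), then an intervention on one equation leaves the other equations in place \cite{pearl}.
The other half is usually studied inside the same framework.
One postulates causal variables and an acyclic graph, and then shows that invariance recovers part of what was postulated \cite{peters,squires,vonk,montagna}.

The paper that introduced Invariant Risk Minimization (IRM) points further \cite[Section 4.3]{irm}.
Its authors propose invariance as the central property of causation.
They observe that pixels come with no causal graph, and they suggest that invariance can describe laws that graphs describe poorly.
This raises two questions that cannot be asked within an SEM.
Does invariance, by itself, force the existence of causal variables and of a causal order?
And if other invariant structures exist, what are they?

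To picture the problem, imagine a camera pointed at a machine with several knobs, as in \cite{janzing}.
Each position of the knobs produces a distribution of images.
We train a generative model with one module per knob, and we observe something pleasant: whenever some knobs are turned, the modules of the other knobs need no retraining.
Nobody has told us about objects, variables, or time.
May we conclude that the images are generated in steps, with each knob in charge of its own steps?

\paragraph{Contributions}
We answer this question completely for linear models, and for arbitrary nonlinear models on a finite sample space:
\begin{center}
\emph{If a model can fit every nearby distribution, and each of its modules stays optimal when the others change, then its modules are causal mechanisms, up to two explicit exceptions that never arise in linear problems.}
\end{center}
Section~\ref{sec:setting} defines invariance without reference to variables or graphs.
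Section~\ref{sec:linear} shows that, in the linear case, invariance is equivalent to the existence of an acyclic SEM over latent variables.
Section~\ref{sec:nonlinear} classifies the nonlinear case.
Every invariant model has a canonical tree with three kinds of nodes, of which one is causal, and invariant predictors see exactly the causal nodes.
Section~\ref{sec:dialogue} discusses limitations in a short conversation.
All proofs are in the appendices.

\section{Two faces of modularity}
\label{sec:setting}

Let $X$ denote everything that we observe, labels included.
We consider two families $\cP$ of distributions for $X$:
\begin{itemize}
\item in the \emph{linear} setting, all centered Gaussians on $\RR^d$ with positive definite covariance;
\item in the \emph{nonlinear} setting, all strictly positive distributions on a finite set $\cX$, such as the set of digital images of a given size. The set $\cX$ carries no structure.
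\end{itemize}
A \emph{model with $k$ modules} is a smooth map $\theta \mapsto P_\theta \in \cP$ with injective differential, defined on $\Theta = \Theta_1 \times \dots \times \Theta_k$.
Each $\Theta_i$ is a connected open subset of $\RR^{d_i}$, where $d_i \geq 1$.
The model is \emph{saturated} if its differential is bijective.
A saturated model can fit every distribution near $P_\theta$, although $\Theta$ may be arbitrarily small.

Each $e \in \Theta$ is an environment, with data distributed as $P_e$.
Writing $p_\theta$ for the density of $P_\theta$, the risk of $\theta$ in environment $e$ is
$R^e(\theta) := -\EE_{e}[\log p_\theta(X)]$.

\begin{definition}
\label{def:invariant}
A model is \emph{invariant} if, for every module $i$ and all $\theta, e \in \Theta$,
\begin{equation*}
\theta_i = e_i \quad \Longrightarrow \quad \nabla_{\theta_i} R^e(\theta) = 0.
\end{equation*}
\end{definition}

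This is the gradient condition of IRM, with each module taking in turn the place of the classifier.
A correct module feels no pressure to change, whatever happened to the other modules.
The condition has two equivalent forms.

\begin{proposition}
\label{prop:factor}
For a saturated model, the following are equivalent:
\begin{enumerate}
\item[(a)] the model is invariant;
\item[(b)] $e_i \in \argmin_{t \in \Theta_i} R^e(t, \theta_{-i})$ for all $i$ and all $\theta, e \in \Theta$;
\item[(c)] the model is \emph{factorized}: $p_\theta(x) = \prod_i f_i(\theta_i, x)$ for some positive functions $f_i$.
\end{enumerate}
The implications (c) $\Rightarrow$ (b) $\Rightarrow$ (a) do not require saturation.
\end{proposition}

Invariance therefore gives exact extrapolation.
Starting from a base environment $\theta^0$, the changes of one module at a time determine all their combinations:
\begin{equation}
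\label{eq:product}
\frac{p_\theta}{p_{\theta^0}} = \prod_{i=1}^k \frac{p_{(\theta_i, \theta^0_{-i})}}{p_{\theta^0}}.
\end{equation}
One is tempted to read the factors $f_i$ as the conditional distributions of an SEM.
Three outcomes are enough to show that this can be wrong.

\begin{example}
\label{ex:three}
Let two modules hold the numbers $s, t \in (0,1)$, and consider the models
\begin{align*}
p_{s,t} &= \big(\, 1-s, \;\; s(1-t), \;\; st \,\big), \\
p'_{s,t} &= \big(\, \tfrac12 (1-s)(1+t), \;\; st, \;\; \tfrac12 (1+s)(1-t) \,\big).
\end{align*}
\end{example}

Both models reach every positive distribution exactly once, and both are invariant.
The first has a causal reading: toss a coin of bias $s$ and, on heads, toss a coin of bias $t$.
The second has none.
Neither module acts first, and no nontrivial conditional probability depends on one module alone.

Four lines of prior work come close to our question.

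First, causal representation learning \cite{squires,vonk} and invariant causal discovery \cite{peters,montagna} show that an SEM, assumed to exist, can be identified.
Our concern is its existence.

Second, Bengio et al.\ \cite[Proposition 1]{bengio} show that the unchanged modules of a correct causal model have zero expected gradient, and they use this to motivate learning the causal variables.
Definition~\ref{def:invariant} abstracts their conclusion.
Our theorems determine how much of the converse is true.

Third, several authors base causation on modularity, elementary actions or symmetries \cite{hausman,janzing,rabel}.
In particular, Janzing and Garrido Mejia \cite{janzing} define causal directions between given variables, and single out the definition of the variables as a separate question.
Here the variables are part of the conclusion.

Fourth, statisticians know property (c) as likelihood independence \cite{barndorff,coxwermuth}.
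Its standard source is a \emph{cut}, that is, a split into the law of a statistic and the conditional law given that statistic.
In this language, we classify all likelihood factorizations of the saturated Gaussian and multinomial families.
We are not aware of an earlier classification.

\section{Linear invariance is causation}
\label{sec:linear}

A covariance matrix has $d(d+1)/2$ degrees of freedom, and a model may distribute them among its modules in any smooth way.
Invariance leaves only the causal ways.

\begin{theorem}
\label{thm:linear}
In the linear setting, a saturated model is invariant if and only if there exist an invertible matrix $S$ and a map $o$ from $\{1, \dots, d\}$ onto $\{1, \dots, k\}$ such that, in every environment $\theta$,
\begin{equation}
\label{eq:sem}
X = SZ, \qquad Z_j \leftarrow \sum_{l < j} \beta_{jl} Z_l + \sigma_j N_j \quad (j = 1, \dots, d),
\end{equation}
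where the $N_j$ are independent standard Gaussians, and $(\beta_j, \sigma_j)$ is a function of $\theta_{o(j)}$ alone.
The map $o$ is unique.
So is the space of linear features spanned by $Z_1, \dots, Z_j$, for each $j$ with $o(j) \neq o(j+1)$.
\end{theorem}

Scrambled latent variables, one unscrambling matrix shared by all environments, and an acyclic order are the usual assumptions of the linear theory.
Here all three follow from Definition~\ref{def:invariant}.
It also follows that there are at most $d$ invariant modules.

Since the Gaussian risk depends on the data only through $\EE_e[XX^\top]$, the theorem applies to non-Gaussian data as well.
In that case, \eqref{eq:sem} describes least-squares regressions with uncorrelated residuals.

\subsection{From gradients to structural equations}

Let us indicate where the order comes from.
Whiten the base environment, and let $I + a$ and $I + b$ be covariances obtained by changing disjoint sets of modules.
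For the product \eqref{eq:product} to integrate to one, we need $\det(I - ab) = 1$.
Saturation lets us rescale $a$, so $ab$ is nilpotent.
From these nilpotent products, and from one identity involving three modules, we build a Lie algebra on which the trace form vanishes.
Such an algebra is triangular in some basis, and the triangular shape is the causal order.
The argument is a relative of Gerstenhaber's theorem that linear spaces of nilpotent matrices of maximal dimension are triangular \cite{gerstenhaber}.

\subsection{What invariant predictors find}

As in \cite{irm}, a representation $\Phi$ \emph{elicits an invariant predictor} across a set of environments if one classifier $w$ on top of $\Phi$ is optimal in all of them.

\begin{corollary}
\label{cor:linear}
Consider a saturated invariant linear model with $k = d$, labeled so that $o(j) = j$.
Let $\Phi$ be a matrix of rank at least two, and let $Y$ be a linear function of $X$ that is not a function of $\Phi X$.
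Then $w$ is least-squares optimal on top of $\Phi$ in all the environments that share a given setting of module $j$ if and only if $\Phi X$ is a function of $Z_1, \dots, Z_{j-1}$ and $Y - w^\top \Phi X$ is a multiple of the noise $N_j$.
\end{corollary}

So these invariant predictors are structural equations, although no structural equation was assumed.

\subsection{About sparse graphs}

A model with a fixed sparse graph is not saturated.
When there are as many modules as dimensions, two weaker conditions are enough.

\begin{theorem}
\label{thm:sparse}
Consider a factorized linear model with covariances $\Sigma_\theta$, not necessarily saturated.
Suppose that at some $\theta^0$:
\begin{enumerate}
\item[(i)] for each $i$, the covariances obtained by changing only module $i$ lie in an affine space of dimension $d_i$;
\item[(ii)] some directional derivative of $\Sigma_\theta$ equals $\Sigma_{\theta^0}$.
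\end{enumerate}
Then $k \leq d$.
If $k = d$, the model has the form \eqref{eq:sem}, with one equation per module.
\end{theorem}

Condition (i) says that pooling two small changes of a module gives the covariance of another change of that module.
Condition (ii) says that the overall noise level can vary.
Every linear SEM on an acyclic graph, with free coefficients and noise variances, satisfies both.
Appendix~\ref{app:failure} shows that cycles can survive when $k < d$.

\section{Invariance, trees and their exceptions}
\label{sec:nonlinear}

We now turn to a finite set $\cX$.
A \emph{tree} is a family of nonempty events, containing $\cX$ and all singletons, in which any two events are nested or disjoint.
Each internal node $T$ is partitioned by its children $T_1, \dots, T_m$.
To give a distribution on $\cX$ is the same as to give, at each internal node, the branching probabilities $q_c = P(T_c \mid T)$.

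\begin{definition}
\label{def:tree}
A model is a \emph{tree model} if there is a fixed tree in which each internal node is of one of the following kinds.
\begin{itemize}
\item \emph{Causal.} The vector $q$ is a function of one module, the owner of the node.
\item \emph{Dual.} There is a fixed positive distribution $\pi$ on the children, and a fixed splitting $A \oplus B$ of the mean-zero vectors of $L^2(\pi)$ into nonzero orthogonal subspaces, such that
\begin{equation*}
q_c = \pi_c (1 + a_c)(1 + b_c), \qquad a_c, b_c > -1.
\end{equation*}
Here $a \in A$ is a function of one module, and $b \in B$ is a function of another.
\item \emph{Elliptic.} For some numbering of the children, there are fixed reals $h_1 < \dots < h_m$ such that
\begin{equation}
\label{eq:elliptic}
q_c = \frac{\prod_{r=1}^{m-1} (h_c - \lambda_r)}{\prod_{c' \neq c} (h_c - h_{c'})}, \qquad h_r < \lambda_r < h_{r+1}.
\end{equation}
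Here each $\lambda_r$ is a function of one module.
\end{itemize}
\end{definition}

A tree with only causal nodes is a causal probability tree \cite{shafer}.
Its variables are $Z_t :=$ ``the node at depth $t$ that contains $X$'', and the mechanism that produces $Z_{t+1}$ is set by the owner of $Z_t$.
If the owner depends only on the depth, this is an ordinary nonlinear SEM.
Otherwise, which module acts next depends on what has happened so far.

At the other two kinds of nodes, several modules act at once.
The second model of Example~\ref{ex:three} is \eqref{eq:elliptic} with $h = (-1, 0, 1)$ and $\lambda = (-s, t)$.

\subsection{Classification of invariant models}

Two events \emph{overlap} if they intersect and neither contains the other.
Call a nonempty event $T$ \emph{stable} if $P_\theta(T)$ is a product of functions of single modules.
For a factorized model, this means that selecting the examples in $T$ keeps the model factorized.

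\begin{theorem}
\label{thm:tree}
In the nonlinear setting, a saturated model is invariant if and only if it is a tree model.
One may always take the \emph{canonical tree}, which consists of the stable events that overlap no stable event.
A node of this tree is causal, dual or elliptic according to whether its branching probabilities depend on one, two, or at least three modules.
\end{theorem}

Two modules have much freedom to act at once, since any orthogonal splitting will do.
Three or more modules have very little.
Whatever their dimensions, they must all act through one real statistic $h$, by moving the zeros $\lambda_r$ of the function $\lambda \mapsto \EE[1/(h - \lambda) \mid T]$.

Formula \eqref{eq:elliptic} is classical.
With $q_c = y_c^2$, it gives the elliptic coordinates on the sphere, and trees of such coordinates appear in the classification of separable coordinate systems \cite{kalnins,schobel}.
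That classification concerns the Hamilton--Jacobi equation and scalar coordinates.
Our hypothesis is different, our modules have any dimension, and our proof does not use it.

\subsection{Causation as invariant prediction}

Let $\Phi(X)$ be any representation and $Y$ any label.
Under the cross-entropy loss, the optimal classifier is $P_\theta(Y = y \mid \Phi(X) = \phi)$.
So $\Phi$ elicits an invariant predictor, for each setting of module $i$, exactly when these conditional probabilities depend on $\theta_i$ alone.
We can list all such conditional probabilities.

\begin{theorem}
\label{thm:predictors}
Consider a saturated invariant model on $\cX$, and events $\emptyset \neq U \subsetneq T$.
Then $P_\theta(U \mid T)$ is a function of $\theta_i$ alone if and only if $U$ and $T$ are unions of children of one causal node of the canonical tree, owned by module $i$.
Consequently, all nodes of the canonical tree are causal if and only if the conditional probabilities that depend on a single module determine $P_\theta$.
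\end{theorem}

The exceptions cannot be removed by choosing a better tree.

\begin{proposition}
\label{prop:elliptic}
Consider the model \eqref{eq:elliptic} on $m$ outcomes, with the $\lambda_r$ divided in any way among $k \geq 2$ modules.
Its only stable events are the singletons and the whole space.
Hence no $P_\theta(U \mid T)$ with $\emptyset \neq U \subsetneq T$ depends on a single module.
\end{proposition}

These results separate two claims that often travel together.
Invariant \emph{predictors} are causal: by Theorem~\ref{thm:predictors}, each one reads off a mechanism at a causal node.
Invariant \emph{modules} need not be.
An elliptic model has zero gradient penalty, adapts to a change by updating one module, and extrapolates exactly through \eqref{eq:product}, yet it contains no causal mechanism.
Invariance is thus more general than causal graphs, as \cite{irm} suggests, and Theorem~\ref{thm:tree} lists everything that it adds in our setting.

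\section{What remains: a closing conversation}
\label{sec:dialogue}

\emph{Noor and Theo have just finished checking the appendices.}

\begin{description}
\item[\textsc{Theo}] The theorems assume no graph, but they do assume saturation. Is the graph hiding there?
\item[\textsc{Noor}] Saturation only says that the model is flexible, and most flexible models have no order at all. But we cannot drop it for free. Appendix~\ref{app:failure} has small invariant models that fall outside both classifications.
\item[\textsc{Theo}] They also assume exact invariance on an open set of environments. I have five environments and a finite sample.
\item[\textsc{Noor}] Then they tell you what your penalty is aiming at. How fast you get there is not proved here, and neither is a version for approximate invariance.
\item[\textsc{Theo}] And nonlinear models of continuous data?
\item[\textsc{Noor}] That is open too. I would expect the tree to become a filtration, possibly in continuous time.
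\item[\textsc{Theo}] So if my modules never need retraining, may I call them causal?
\item[\textsc{Noor}] In a saturated linear model, yes. In a saturated discrete one, first check that each module can be read from predictors that the other modules leave alone.
\end{description}

\clearpage
\appendix

\section{Additional theorems}
\label{app:additional}

The core of Theorem~\ref{thm:tree} is algebraic.
Fix a positive distribution $P$ on a finite set $\cX$, with inner product $\EE[fg]$.
For a nonempty event $T$, let $V_0(T)$ be the space of mean-zero functions supported on $T$.
The orthogonal projection onto $V_0(T)$ is $\Pi_T g = (g - \EE[g \mid T]) \one_T$.
For disjoint events $T_1, \dots, T_m$, let $D(T_1, \dots, T_m)$ be the space of mean-zero linear combinations of their indicators.
We have the orthogonal decomposition
\begin{equation}
\label{eq:anova}
V_0(T_1 \cup \dots \cup T_m) = D(T_1, \dots, T_m) \oplus V_0(T_1) \oplus \dots \oplus V_0(T_m).
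\end{equation}

A \emph{system} is an orthogonal decomposition $V_0(\cX) = \bigoplus_i A_i$ such that $\EE[abc] = 0$ whenever $a, b, c$ belong to three different $A_i$.
Equivalently, $A_i A_j \subseteq A_i \oplus A_j$ for $i \neq j$.

A subspace is \emph{graded} if it is the sum of its intersections with the $A_i$, or equivalently, if its orthogonal projection maps each $A_i$ into itself.
Sums, intersections and orthogonal complements in $V_0(\cX)$ of graded subspaces are graded.
An event $T$ is \emph{closed} if $V_0(T)$ is graded.
Since $\EE[b \, \Pi_T a] = P(T) \Cov(a, b \mid T)$,
\begin{equation}
\label{eq:closed}
T \text{ is closed} \iff \Cov(a, b \mid T) = 0 \text{ for all } a \in A_i,\ b \in A_j,\ i \neq j.
\end{equation}
A system is \emph{prime} if its only closed events are the singletons and $\cX$.

\begin{theorem}
\label{thm:prime}
Consider a prime system in which at least three of the $A_i$ are nonzero.
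Then there is an injective function $h : \cX \to \RR$ such that each $A_i$ is spanned by functions of the form $1/(h - \lambda)$, where $\EE[1/(h - \lambda)] = 0$.
\end{theorem}

We also use two published results.

\paragraph{Cartan's criterion and Lie's theorem \cite[Section 4]{humphreys}.}
If a Lie algebra of complex $d \times d$ matrices satisfies $\tr(MG) = 0$ for all of its elements $M, G$, then all of its elements are upper triangular in a common basis.

\paragraph{Partitive families \cite{chein}.}
Let $\mathcal F$ be a family of nonempty subsets of a finite set, containing the whole set and all singletons.
Suppose that the union, intersection, differences and symmetric difference of any two overlapping members belong to $\mathcal F$.
Then the members that overlap no member form a tree, and every member is a union of children of one node.
At each internal node, either all nonempty unions of children belong to $\mathcal F$, or only the children and the node itself do.

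\section{Proofs}

Let $V$ be the space of functions $x \mapsto x^\top a x + c$ in the linear setting, and the space of all functions on $\cX$ in the nonlinear setting.
In both cases $\log p_\theta \in V$.
The map $P \mapsto (v \mapsto \EE_P[v])$ identifies $\cP$ with an open subset of the affine space of linear forms on $V$ that send $1$ to $1$.

The \emph{score space} $A_i(\theta) \subset V$ is the span of the partial derivatives of $\log p_\theta$ with respect to the coordinates of $\theta_i$.
For a saturated model, $A_1(\theta) \oplus \dots \oplus A_k(\theta)$ is the space of all $v \in V$ with $\EE_\theta[v] = 0$.

\subsection{Proof of Proposition~\ref{prop:factor}}
\label{app:factor}

Under (c), the difference $R^e(t, \theta_{-i}) - R^e(e_i, \theta_{-i})$ does not depend on $\theta_{-i}$.
Taking $\theta_{-i} = e_{-i}$ shows that it equals $\mathrm{KL}(P_e \,\|\, P_{(t, e_{-i})}) \geq 0$.
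This gives (b), and (b) gives (a) because $\Theta_i$ is open.

Assume (a) and saturation.
Define
\begin{equation*}
W_i(t) := \{ v \in V : \EE_e[v] = 0 \text{ for all } e \text{ with } e_i = t \}.
\end{equation*}
Invariance says that $A_i(\theta) \subseteq W_i(\theta_i)$.
Conversely, take $v \in W_i(\theta_i)$ and differentiate $\EE_e[v] = 0$ with respect to $e_j$ at $e = \theta$, for $j \neq i$.
We find that $v$ is orthogonal in $L^2(P_\theta)$ to $A_j(\theta)$.
It is also orthogonal to the constants, so $\dim W_i(\theta_i) \leq d_i$.
Therefore
\begin{equation}
\label{eq:annihilator}
A_i(\theta) = W_i(\theta_i).
\end{equation}
In particular, the score spaces are mutually orthogonal, and $A_i(\theta)$ depends on $\theta_i$ alone.
A mixed derivative of $\log p_\theta$ with respect to two modules $i \neq j$ thus belongs to $A_i(\theta) \cap A_j(\theta) = \{0\}$.
As the $\Theta_i$ are connected, $\log p_\theta$ is a sum of functions of single modules. \qed

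\medskip
The next lemma reduces both classifications to a statement at one environment.

\begin{lemma}
\label{lem:local}
Consider a saturated invariant model, fix $\theta^0$, and write $A_i = A_i(\theta^0)$ and $\EE = \EE_{\theta^0}$.
\begin{enumerate}
\item[(i)] The $A_i$ are mutually orthogonal, and $\EE[abc] = 0$ whenever $a, b, c$ belong to three different $A_i$.
\item[(ii)] The distributions obtained by changing only the modules in a set $J$ lie in the affine set $\{ P : \EE_P[v] = 0 \text{ for all } v \in A_i,\ i \notin J \}$, and they cover a neighborhood of $P_{\theta^0}$ in it.
\item[(iii)] Let $\eta \mapsto \tilde P_\eta$ be a saturated invariant model that is a bijection onto $\cP$, and whose score spaces at the distribution $P_{\theta^0}$ are $A_1, \dots, A_k$.
Then $P_\theta = \tilde P_{(\eta_1(\theta_1), \dots, \eta_k(\theta_k))}$ on all of $\Theta$, for some functions $\eta_i$.
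\end{enumerate}
\end{lemma}

\begin{proof}
(i) Orthogonality was shown above.
By factorization, a mixed derivative of $p_\theta$ with respect to three different modules equals $p_\theta$ times the product of the three scores.
Its integral is zero.

(ii) The inclusion is \eqref{eq:annihilator}.
The affine set has dimension $\sum_{i \in J} d_i$, so the inverse function theorem applies.

(iii) Write $P_\theta = \tilde P_{\eta(\theta)}$, where $\eta$ is smooth.
The score spaces of the two models agree at $P_\theta$ exactly when the Jacobian of $\eta$ at $\theta$ is block diagonal.
The set of such $\theta$ is closed and contains $\theta^0$.
Let $\theta'$ belong to it.
By (ii), applied to both models at $P_{\theta'}$, a small change of $\theta'_i$ alone changes $\eta_i$ alone.
By \eqref{eq:product}, applied to both models, $\eta_i(\theta) = \eta_i(\theta_i, \theta'_{-i})$ for all $i$ and all $\theta$ near $\theta'$.
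So the set is also open, and it equals $\Theta$.
The claim follows because the $\Theta_i$ are connected.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

A model of the form \eqref{eq:sem} is factorized, hence invariant.
For the converse, fix $\theta^0$ and change coordinates so that $\Sigma_{\theta^0} = I$.
Identify the score $x^\top a x - \tr a$ with the symmetric matrix $a$.
The expected product of two scores is $2\tr(ab)$, and that of three scores is $8 \tr(abc)$.
By Lemma~\ref{lem:local}(i), the $A_i$ form an orthogonal decomposition of the symmetric matrices, and
\begin{equation}
\label{eq:triple}
\tr(abc) = 0 \quad \text{for $a, b, c$ in three different $A_i$.}
\end{equation}
Write $A_J = \bigoplus_{i \in J} A_i$.

\paragraph{Step 1: nilpotent products.}
Suppose that $I + a$ and $I + b$ are the covariances of two environments that differ from $\theta^0$ in disjoint sets of modules.
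By \eqref{eq:product}, the product of their densities, divided by $p_{\theta^0}$, is a Gaussian density.
Its precision matrix is
\begin{equation*}
K = (I+a)^{-1} + (I+b)^{-1} - I = (I+a)^{-1} (I - ab) (I+b)^{-1}.
\end{equation*}
Its value at the origin shows that $\det K = \det(I+a)^{-1} \det(I+b)^{-1}$.
Hence
\begin{equation}
\label{eq:det}
\det(I - ab) = 1.
\end{equation}
By Lemma~\ref{lem:local}(ii), this holds for all small $a \in A_J$ and $b \in A_{J^c}$.
So the polynomial $t \mapsto \det(I - t\,ab)$ is constant, and $ab$ is nilpotent for all $a \in A_J$ and $b \in A_{J^c}$.
In particular $\tr(abab) = 0$.
Polarizing in $b$ gives $\tr(aba\,b') = 0$ for all $b' \in A_{J^c}$, that is,
\begin{equation}
\label{eq:aba}
aba \in A_J \quad \text{for } a \in A_J,\ b \in A_{J^c}.
\end{equation}

\paragraph{Step 2: each module owns a subspace.}
Write $I = \sum_i Q_i$ with $Q_i \in A_i$, and let $Q_J = \sum_{i \in J} Q_i$.
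The matrix $Q_J (I - Q_J)$ is symmetric and nilpotent, hence zero.
So the $Q_i$ are orthogonal projections, and their ranges are mutually orthogonal because they sum to $I$.
For $b \in A_{J^c}$ we have $\| Q_J b Q_J \|_F^2 = \tr((Q_J b)^2) = 0$.
This has two consequences:
\begin{enumerate}
\item[(A)] every symmetric $c$ with $c = Q_J c Q_J$ is orthogonal to $A_{J^c}$, and so belongs to $A_J$;
\item[(B)] every $a \in A_i$ satisfies $(I - Q_i)\, a\, (I - Q_i) = 0$.
\end{enumerate}

\paragraph{Step 3: each off-diagonal block is shared by two modules.}
Call $Q_i M Q_j$ the block $(i,j)$ of a matrix $M$.
For $i \neq j$, let
\begin{equation*}
L_{ij} := \{ M : M = Q_i M Q_j \text{ and } M + M^\top \in A_i \}.
\end{equation*}
Take any $M = Q_i M Q_j$.
By (A), $M + M^\top = a + b$ with $a \in A_i$ and $b \in A_j$.
For $l \neq j$, the block $(i,l)$ vanishes in $M + M^\top$, and also in $b$ by (B), hence in $a$.
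Together with (B), this shows that $a$ is supported on the blocks $(i,j)$ and $(j,i)$.
The same then holds for $b$.
So the space of matrices $Q_i M Q_j$ is the orthogonal sum of $L_{ij}$ and $L_{ji}^\top$, which means that
\begin{equation}
\label{eq:duality}
L_{ij} = \{ M = Q_i M Q_j : \tr(MG) = 0 \text{ for all } G \in L_{ji} \}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:Ai}
A_i = \{ c = c^\top : c = Q_i c Q_i \} \oplus \bigoplus_{j \neq i} \{ M + M^\top : M \in L_{ij} \},
\end{equation}
because the right sides are contained in the left sides, and together they span all symmetric matrices.

\paragraph{Step 4: two multiplication rules.}
Let $i, j, l$ be distinct, and take $M \in L_{ij}$, $G \in L_{jl}$, $H \in L_{li}$.
Applied to $M + M^\top$, $G + G^\top$ and $H + H^\top$, identity \eqref{eq:triple} reads $\tr(MGH) = 0$.
By \eqref{eq:duality},
\begin{equation}
\label{eq:rule1}
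L_{ij} L_{jl} \subseteq L_{il}.
\end{equation}
Next take $M \in L_{ij}$ and $G \in L_{ji}$.
For $a = M + M^\top$ and $b = G + G^\top$, we have $aba = MGM + (MGM)^\top$.
So $MGM \in L_{ij}$ by \eqref{eq:aba}.
Polarizing in $M$,
\begin{equation}
\label{eq:rule2}
MGH + HGM \in L_{ij} \quad \text{for } M, H \in L_{ij},\ G \in L_{ji}.
\end{equation}

\paragraph{Step 5: a triangular Lie algebra.}
Let $L = \bigoplus_{i \neq j} L_{ij}$.
Let $\mathfrak h$ be the span of the commutators $C = [M, G]$ with $M \in L_{ij}$ and $G \in L_{ji}$, over all $i \neq j$.
These are block diagonal.
We claim that $[C, H] \in L_{rs}$ for every $H \in L_{rs}$.
If $\{r, s\}$ and $\{i, j\}$ are disjoint, then $[C, H] = 0$.
Up to exchanging $(i, M)$ with $(j, G)$, three cases remain, in which $l \notin \{i, j\}$:
\begin{itemize}
\item if $H \in L_{il}$, then $[C, H] = M(GH) \in L_{il}$ by \eqref{eq:rule1};
\item if $H \in L_{li}$, then $[C, H] = -(HM)G \in L_{li}$ by \eqref{eq:rule1};
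\item if $H \in L_{ij}$, then $[C, H] = MGH + HGM \in L_{ij}$ by \eqref{eq:rule2}.
\end{itemize}
The Jacobi identity now gives $[\mathfrak h, \mathfrak h] \subseteq \mathfrak h$, and \eqref{eq:rule1} gives $[L, L] \subseteq L + \mathfrak h$.
So $L + \mathfrak h$ is a Lie algebra.

Its trace form vanishes.
This holds on $L \times L$ by \eqref{eq:duality}, on $\mathfrak h \times L$ by the block structure, and on $\mathfrak h \times \mathfrak h$ because $\tr(C [M', G']) = \tr([C, M'] G') = 0$.
By the theorems of Cartan and Lie, its complex span is upper triangular in some basis.
The elements of each $L_{ij}$ have square zero, so their diagonals in that basis vanish.
Therefore every product of $d$ elements of $L$ is zero.

\paragraph{Step 6: the causal order.}
Let $F_0 = \{0\}$ and
\begin{equation*}
F_{t+1} := \{ v \in \RR^d : M^\top v \in F_t \text{ for all } M \in L \}.
\end{equation*}
These spaces increase, and $F_d = \RR^d$ by Step 5.
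Each is invariant under every $Q_i$, since $Q_i L \subseteq L$.
Hence there is an orthonormal basis $u_1, \dots, u_d$ such that each $F_t$ is spanned by an initial segment, and each $u_j$ lies in the range of some $Q_{o(j)}$.
Every $M \in L_{ii'}$ is then a combination of the matrices $u_j u_l^\top$ with $o(j) = i$ and $l < j$.
By \eqref{eq:Ai},
\begin{equation}
\label{eq:cholesky}
A_i \subseteq \spn \{ u_j u_l^\top + u_l u_j^\top : o(j) = i,\ l \leq j \}.
\end{equation}
On both sides the dimensions add up to $d(d+1)/2$, so equality holds, and $o$ is onto.

Put $Z_j = u_j^\top X$.
The SEM \eqref{eq:sem}, with free parameters $(\beta_j, \sigma_j)$ grouped according to $o$, is a saturated invariant model.
It is a bijection onto $\cP$ by the Cholesky decomposition.
At covariance $I$, the scores of its $j$th equation are $Z_j Z_l$ for $l < j$, and $Z_j^2 - 1$.
Its score spaces are thus given by \eqref{eq:cholesky}, and Lemma~\ref{lem:local}(iii) proves the existence claim.

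\paragraph{Step 7: uniqueness.}
Take any representation \eqref{eq:sem}.
At $\theta^0$, its noises are $N_j = u_j^\top X$ for an orthonormal basis, and $N_1, \dots, N_j$ span the same features as $Z_1, \dots, Z_j$.
Inclusion \eqref{eq:cholesky} holds for this basis, again with equality.
It follows that
\begin{equation*}
Q_i = \sum_{o(j) = i} u_j u_j^\top, \qquad L = \spn \{ u_j u_l^\top : l < j,\ o(l) \neq o(j) \}.
\end{equation*}
Cut $1, \dots, d$ into maximal runs on which $o$ is constant.
By induction, $F_t$ is spanned by the $u_j$ of the first $t$ runs.
The $Q_i$ and $F_t$ were defined from the model alone, and they determine the runs, their owners, and the stated feature spaces. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}

View the residual $\rho = Y - w^\top \Phi X$ and the noise $N_j$ as nonzero linear forms in $X$.
By the normal equations and \eqref{eq:annihilator}, $w$ is optimal in all the stated environments if and only if $\rho \phi \in A_j$ for every linear combination $\phi$ of the coordinates of $\Phi X$.
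The elements of $A_j$ that vanish at the origin are the products $N_j u$ with $u \in \spn(Z_1, \dots, Z_{j-1})$.
This proves sufficiency.

For necessity, the rank assumption provides a $\phi$ that is not a multiple of $N_j$.
Since $N_j$ divides the polynomial $\rho \phi$, the form $\rho$ is a multiple of $N_j$.
Then every $\phi$ lies in $\spn(Z_1, \dots, Z_{j-1})$. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

Take $\Sigma_{\theta^0} = I$, and write the affine space in (i) as $I + A_i$.
The changes of module $i$ cover a neighborhood of $I$ in it.
Identity \eqref{eq:det} used only factorization.
So $a(\Sigma_\theta - I)$ is nilpotent whenever $a \in A_i$ and $\theta_i = \theta^0_i$.
Nilpotent matrices form a closed cone.
Letting $\theta$ tend to $\theta^0$ along a line, we find that $ab$ is nilpotent for all $b \in \sum_{j \neq i} A_j$.

By (ii), $I = \sum_i Q_i$ with $Q_i \in A_i$.
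As in Step 2 above, $Q_i(I - Q_i) = 0$, and
\begin{equation*}
\| (I - Q_i)\, a\, (I - Q_i) \|_F^2 = \tr\big( (a (I - Q_i))^2 \big) = 0 \quad \text{for } a \in A_i.
\end{equation*}
Since $A_i \neq \{0\}$, we have $Q_i \neq 0$.
These are $k$ nonzero projections with orthogonal ranges, so $k \leq d$.

If $k = d$, then $Q_i = u_i u_i^\top$ for an orthonormal basis.
Work in the coordinates $Z_i = u_i^\top X$.
When only module $i$ changes, to covariance $I + a$, the variables $Z_{-i}$ remain standard Gaussian.
The conditional law of $Z_i$ given $Z_{-i}$ is $\mathcal N(\beta_i \cdot Z, \sigma_i^2)$, where $\beta_i$ is row $i$ of $a$ with its diagonal entry set to zero.
Thus $\beta_i$ stays in a linear space $D_i$, and covers a neighborhood of zero in it.
By \eqref{eq:product},
\begin{equation*}
p_\theta(z) = \prod_{i=1}^d \mathcal N\big(z_i ;\, \beta_i(\theta_i) \cdot z,\, \sigma_i^2(\theta_i)\big).
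\end{equation*}
Let $B$ be the matrix with rows $\beta_i$.
For small $B$, this product integrates to $1/\det(I - B)$.
So the polynomial $\det(I - B)$ equals one for all $B$ with rows in $D_1, \dots, D_d$.

Draw an edge $l \to i$ if some $\beta \in D_i$ has $\beta_l \neq 0$.
Suppose that this graph has a directed cycle, and take a shortest one.
There are no further edges among its vertices.
Choose rows that realize its edges, and set the other rows to zero.
Then $\det(I - B)$ equals one minus a product of nonzero coefficients, a contradiction.
So the graph is acyclic, and a topological order gives \eqref{eq:sem}. \qed

\subsection{Proof of Theorem~\ref{thm:prime}}

We begin with an identity valid in any system $(B_i)$.
For a function $g$, let $\tau_i(g)$ be the symmetric operator on $B_i$ that multiplies by $g$ and projects back to $B_i$.
If $b \in B_j$ and $c \in B_l$ with $j \neq l$, then $bc = \tau_j(c) b + \tau_l(b) c$.
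Now let $i, j, l$ be distinct, and let $a \in B_i$.
The function $ca - \tau_i(c) a$ lies in $B_l$, so its product with $b$ lies in $B_j \oplus B_l$ and is orthogonal to $B_i$.
Hence
\begin{equation}
\label{eq:star}
\tau_i(b) \tau_i(c) = \tau_i(bc) = \tau_i\big(\tau_j(c) b\big) + \tau_i\big(\tau_l(b) c\big).
\end{equation}
In particular, $\tau_i(b)$ and $\tau_i(c)$ commute.

Among the systems that refine the given one, choose $B_1, \dots, B_K$ with the largest number of nonzero spaces.
Then $K \geq 3$.
This system is still prime, because a subspace graded for it is graded for the original system.
Furthermore, each $B_i$ is \emph{irreducible}: it has no proper nonzero subspace invariant under all $\tau_i(b)$ with $b \in B_j$, $j \neq i$.
Otherwise, splitting $B_i$ into that subspace and its orthogonal complement would give a finer system.

Steps 1 to 3 show that every $B_i$ is a line.
Suppose instead that $\dim B_i \geq 2$.

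\paragraph{Step 1: all spaces but one act on $B_i$ by scalars.}
Commuting symmetric operators have a common eigenvector.
By irreducibility and \eqref{eq:star}, there are therefore $j \neq i$ and $b, b' \in B_j$ with $C := [\tau_i(b), \tau_i(b')] \neq 0$.
Let $c$ and $c'$ range over the spaces $B_l$ with $l \notin \{i, j\}$.
Taking the commutator of \eqref{eq:star} with $\tau_i(b')$ gives
\begin{equation*}
C \, \tau_i(c) = \big[ \tau_i(\tau_j(c) b), \, \tau_i(b') \big].
\end{equation*}
Both $C$ and the right side commute with $\tau_i(c')$, so $C \, [\tau_i(c), \tau_i(c')] = 0$.

Consider the span of the ranges of the operators $w \, [\tau_i(c), \tau_i(c')]$, where $w$ belongs to the unital algebra generated by the $\tau_i(c)$.
This subspace is invariant under the $\tau_i(c)$.
It is invariant under $\tau_i(B_j)$, which commutes with all these operators.
It is killed by $C \neq 0$.
By irreducibility it is zero.
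So each $\tau_i(c)$ commutes with all the operators that define irreducibility, and its eigenspaces are invariant.
Thus $\tau_i(c)$ is a scalar $\chi_i(c)$.
We call $j$ the \emph{partner} of $i$.

\paragraph{Step 2: partnership is mutual.}
The space $Z = \{ b \in B_j : \tau_i(b) \text{ is a scalar} \}$ is a proper subspace of $B_j$.
For $c \in B_l$ with $l \notin \{i, j\}$, identity \eqref{eq:star} says that $\tau_i\big( (\tau_j(c) - \chi_i(c)) b \big)$ is a scalar for every $b \in B_j$.
In other words,
\begin{equation}
\label{eq:intoZ}
\big(\tau_j(c) - \chi_i(c)\big) B_j \subseteq Z.
\end{equation}
Since $C \neq 0$, we have $\dim B_j \geq 2$, so $j$ has a partner too.
Suppose that it is some $l \neq i$.
Then $Z$ is invariant under $\tau_j(B_l)$ by \eqref{eq:intoZ}, and all other spaces act on $B_j$ by scalars.
So $Z = \{0\}$, and \eqref{eq:intoZ} makes $B_l$ act on $B_j$ by scalars, a contradiction.

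The partner of $j$ is therefore $i$.
For $c$ as above, $\tau_j(c)$ is then a scalar.
As $Z$ is proper, \eqref{eq:intoZ} forces this scalar to be $\chi_i(c)$.

\paragraph{Step 3: a pair of partners contradicts primality.}
Let $B = B_i \oplus B_j$.
Its orthogonal complement $B^\perp$, among all functions, is the sum of the constants and the other $B_l$.
Extend $\chi_i$ to a linear form $\chi$ on $B^\perp$ with $\chi(1) = 1$, and write $\chi(g) = \EE[gv]$ with $v \in B^\perp$.
By Step 2 and the definition of a system, $\EE[g b b'] = \chi(g) \EE[b b']$ for all $g \in B^\perp$ and $b, b' \in B$.
Equivalently,
\begin{equation*}
b b' - \EE[b b']\, v \in B.
\end{equation*}

We claim that $\mathcal C = B \oplus \RR v$ is closed under products.
Given $b \in B$, choose a unit vector $b' \in B$ orthogonal to $b$.
Then $b b' \in B$, and $v = b'^2 - \beta$ for some $\beta \in B$.
So $v b = b'(b' b) - \beta b \in \mathcal C$.
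This shows that $B \mathcal C \subseteq \mathcal C$, and then $v \mathcal C = (b'^2 - \beta) \mathcal C \subseteq \mathcal C$.
Like every subalgebra of $\RR^{\cX}$, the space $\mathcal C$ is spanned by the indicators of disjoint nonempty events $S_1, \dots, S_m$.
Since $\EE[v] = 1$, we have $B = D(S_1, \dots, S_m)$, and $m \geq 2$.

Take $c \in B_l$ with $l \notin \{i, j\}$, and let $\bar c = c - \chi(c)$.
Then $\bar c$ is orthogonal to $\mathcal C$.
For $b \in B$, the product $cb$ lies in $B \oplus B_l$ and has component $\chi(c) b$ in $B$.
So $\bar c b \in B_l$.
Also $\chi(\bar c b) = \EE[\bar c \, b v] = 0$, so the same argument applied to $\bar c b$ gives $\bar c b b' \in B_l$.
As $B$ and its pairwise products span $\mathcal C$, we obtain $\bar c \, \mathcal C \subseteq B_l$.

Let $U$ be one of the $S_r$, or the union of all of them.
Then $\one_U \in \mathcal C$, so $\EE[c \mid U] = \chi(c)$ and $\Pi_U c = \bar c \one_U \in B_l$.
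On $B$, the projection $\Pi_U$ is zero or the identity.
Hence $U$ is closed.
By primality, the $S_r$ are singletons that cover $\cX$.
But then $B = V_0(\cX)$, which contradicts $K \geq 3$.

\paragraph{Step 4: any two lines act on each other.}
We now have $B_i = \RR b_i$ for all $i$.
With $\gamma_{ij} := \tau_i(b_j) \in \RR$, the product rule and \eqref{eq:star} become
\begin{equation}
\label{eq:gamma}
b_i b_j = \gamma_{ij} b_i + \gamma_{ji} b_j, \qquad \gamma_{ij} \gamma_{il} = \gamma_{jl} \gamma_{ij} + \gamma_{lj} \gamma_{il}
\end{equation}
for distinct $i, j, l$.
Fix $i$, and suppose that $J = \{ j \neq i : \gamma_{ij} = 0 \}$ is nonempty.
For $j \in J$ and $l \notin J$ we have $\gamma_{lj} = 0$: by definition if $l = i$, and by the second identity otherwise.
So $b_l b_j$ is a multiple of $b_j$.

Let $\mathcal U$ be the span of the constants and the $b_l$ with $l \notin J$.
It is the orthogonal complement of the $b_j$ with $j \in J$, and multiplication by $\mathcal U$ preserves each line $\RR b_j$.
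Hence $\EE[u u' b_j] = 0$ for $u, u' \in \mathcal U$, and $\mathcal U$ is an algebra.
It therefore consists of the functions that are constant on the cells of a partition.
For each cell $S$ and each $j \in J$, the function $\one_S b_j$ is a multiple of $b_j$, so $b_j$ is supported on a single cell.
Thus $V_0(S)$ is spanned by some of the $b_j$, and every cell is closed.
There are at least two cells because $b_i \in \mathcal U$, and some cell has at least two points because $J$ is nonempty.
This contradicts primality.
So all $\gamma_{ij}$ are nonzero.

\paragraph{Step 5: the statistic $h$.}
If $b_1(x) = 0$, then \eqref{eq:gamma} gives $b_j(x) = 0$ for all $j$.
This is impossible, since the $b_j$ span $V_0(\cX)$.
So $h := 1/b_1$ is well defined, and \eqref{eq:gamma} gives
\begin{equation*}
b_j \, (1 - \gamma_{j1} h) = \gamma_{1j} \neq 0 \quad \text{for } j \neq 1.
\end{equation*}
Thus each $b_j$ is a multiple of $1/(h - \lambda_j)$, where $\lambda_1 = 0$ and $\lambda_j = 1/\gamma_{j1}$ for $j \neq 1$.
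These functions have mean zero.
They separate points, so $h$ is injective.
Finally, each original $A_i$ is a sum of some of the lines $\RR b_j$. \qed

\subsection{Proof of Theorem~\ref{thm:tree}}
\label{app:tree}

In a tree model, $p_\theta(x)$ is a product of branching probabilities, and each of these is a product of functions of single modules.
So tree models are invariant.
We prove the converse.

\paragraph{Step 1: each kind of node parametrizes the open simplex.}
We show that, with free parameters, each kind of node gives a bijection onto the positive distributions on the children, with invertible differential.
This is trivial for causal nodes.

At a dual node, $q$ sums to one because $A$, $B$ and the constants are mutually orthogonal.
Given a positive $q$, the function $a \mapsto \sum_c q_c \log(1 + a_c)$ is strictly concave on the bounded convex set $\{ a \in A : a > -1 \}$, and tends to $-\infty$ at its boundary.
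So it has exactly one critical point.
A point $a$ is critical if and only if $g = q / (\pi (1 + a))$ is orthogonal to $A$.
In that case $\EE_\pi[g] = \EE_\pi[(1 + a) g] = 1$, so $g = 1 + b$ with $b \in B$.
This proves bijectivity.
The score spaces $A/(1+a)$ and $B/(1+b)$ are orthogonal in $L^2(q)$, so the differential is invertible.

At an elliptic node, consider the identity
\begin{equation*}
\sum_{c=1}^m \frac{q_c}{z - h_c} = \frac{\prod_{r=1}^{m-1} (z - \lambda_r)}{\prod_{c=1}^m (z - h_c)}.
\end{equation*}
For a positive distribution $q$, the left side has one zero $\lambda_r$ in each interval $(h_r, h_{r+1})$.
The identity then holds, and its residues give \eqref{eq:elliptic}.
Conversely, for any such $\lambda_r$, the residues of the right side are positive and sum to one.
The score of $\lambda_r$ is $-1/(h - \lambda_r)$.
These scores are linearly independent, since a nontrivial combination has a numerator of degree at most $m - 2$ and cannot vanish at $m$ points.

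Consequently, a tree model with free parameters, grouped by module, is a saturated invariant model and a bijection onto $\cP$.

\paragraph{Step 2: the closed events form a partitive family.}
Fix $\theta^0$.
By Lemma~\ref{lem:local}(i), the score spaces $A_i$ form a system.
Let $T$ and $T'$ be overlapping closed events.
Then
\begin{align*}
V_0(T \cap T') &= V_0(T) \cap V_0(T'), \\
V_0(T \cup T') &= V_0(T) + V_0(T'), \\
V_0(T \setminus T') &= V_0(T) \cap V_0(T')^\perp.
\end{align*}
The second identity follows by counting dimensions.
The third holds because a function that is supported on $T$ and constant on $T'$ vanishes on $T'$.
So these three events are closed, and so is $T' \setminus T$.

By \eqref{eq:anova}, the lines $D(T \setminus T', T \cap T')$ and $D(T \cap T', T' \setminus T)$ are graded.
They are not orthogonal, so they lie in the same $A_i$.
The plane that they span contains $D(T \setminus T', T' \setminus T)$, which is therefore graded.
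By \eqref{eq:anova}, the symmetric difference of $T$ and $T'$ is closed.
The theorem on partitive families now provides a tree.

\paragraph{Step 3: the nodes.}
For a node $T$ with children $T_1, \dots, T_m$, the space $D_T := D(T_1, \dots, T_m)$ is graded.
The spaces $A_i \cap D_T$ form a system on the set of children, equipped with the branching probabilities at $\theta^0$.
By \eqref{eq:anova}, its closed events correspond to the closed unions of children.
Call $i$ an \emph{owner} of $T$ if $A_i \cap D_T \neq \{0\}$.

Suppose that all unions of children are closed.
Then all the lines $D(T_c, T_{c'})$ are graded.
Two of them that share a child are not orthogonal, so they all lie in one $A_i$, and $T$ has a single owner.
It follows that \emph{a node with several owners has $m \geq 3$ children and a prime system}.

We now build a tree model with free parameters.
A node with one owner is declared causal.
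A node with two owners is declared dual, where $\pi$ is the branching distribution at $\theta^0$, and $A, B$ are the two nonzero spaces $A_i \cap D_T$.
A node with more owners is declared elliptic, with the function $h$ of Theorem~\ref{thm:prime}.
There, $\lambda_r$ is given to the module whose space contains $1/(h - \lambda_r)$ at $\theta^0$.

In each case, the scores at $P_{\theta^0}$ of the parameters of $T$ given to module $i$ span $A_i \cap D_T$.
Since $V_0(\cX) = \bigoplus_T D_T$ and each $D_T$ is graded, the score spaces of this tree model are $\bigoplus_T (A_i \cap D_T) = A_i$.
By Lemma~\ref{lem:local}(iii), the given model is a tree model on all of $\Theta$.

\paragraph{Step 4: closed events are the stable events.}
A closed event is a node, or a union of children of a causal node.
In both cases its probability factorizes over the modules, so it is stable.
Conversely, a mixed derivative of $\log P_\theta(T)$ at $\theta^0$ with respect to two different modules equals $\Cov(a, b \mid T)$, where $a$ and $b$ are the two scores.
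By \eqref{eq:closed}, stable events are closed.
So the tree of Step 2 is the canonical tree. \qed

\subsection{Proof of Theorem~\ref{thm:predictors}}

If $U$ and $T$ are unions of children of a causal node, then $P_\theta(U \mid T)$ is a ratio of sums of its branching probabilities, and depends on the owner alone.

For the converse, fix $\theta^0$, write $P = P_{\theta^0}$, and let $B = \bigoplus_{j \neq i} A_j$.
By Lemma~\ref{lem:local}(ii) and \eqref{eq:product}, the distribution $(1 + a)(1 + b) P$ is an environment for all small $a \in A_i$ and $b \in B$, and its module $i$ can be taken to depend on $a$ only.
So there is a function $r$ such that
\begin{equation}
\label{eq:ratio}
\EE[(1 + a)\, g\, \one_U] = r(a) \, \EE[(1 + a)\, g\, \one_T]
\end{equation}
for $g = 1 + b$, and by linearity for all $g \in \RR 1 \oplus B$.

Let $\rho = \one_U - r(0) \one_T$, which is nonzero.
The case $a = 0$ shows that $\rho \in A_i$, and that
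\begin{equation}
\label{eq:means}
\EE[b \mid U] = \EE[b \mid T] \quad \text{for all } b \in B.
\end{equation}
Now \eqref{eq:ratio} reads $\EE[a g \rho] = (r(a) - r(0)) \, \EE[(1 + a) g \one_T]$.
Replace $a$ by $ta$, divide by $t$, and let $t \to 0$.
The case $g = 1$ identifies the derivative of $r$, and we obtain
\begin{equation}
\label{eq:eigen}
\EE[a g \rho] = \EE[a \rho] \; \EE[g \mid T].
\end{equation}
Combining the last two identities,
\begin{equation*}
\EE[a \rho] \; \EE[g \mid T] = (r(a) - r(0)) \, \EE[(1 + a) g \one_T].
\end{equation*}
If $\EE[a \rho] \neq 0$, we may divide the case $g = b$ by the case $g = 1$, which gives $\Cov(a, b \mid T) = 0$.
Such $a$ are dense near zero, because $\rho \in A_i$.
So $\Cov(a, b \mid T) = 0$ for all $a \in A_i$ and $b \in B$.
With \eqref{eq:ratio} and \eqref{eq:means}, this yields $\EE[(1 + a) b \one_U] = \EE[(1 + a) \one_U] \, \EE[b \mid U]$.
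Hence $\Cov(a, b \mid U) = 0$ as well.

Next, \eqref{eq:eigen} says that $\tau_i(b) \rho = \EE[b \mid T] \, \rho$ for all $b \in B$.
Take $b \in A_j$ and $c \in A_l$ with $i, j, l$ distinct, so that $bc \in B$.
Applying \eqref{eq:star} to $\rho$ gives $\EE[bc \mid T] = \EE[b \mid T] \, \EE[c \mid T]$.
By \eqref{eq:means}, the same holds with $U$ in place of $T$.
By \eqref{eq:closed}, both $T$ and $U$ are closed.
So is $U' = T \setminus U$, which satisfies the same hypothesis as $U$.

The event $T$ is therefore a union of at least two children of some node.
None of these children overlaps $U$ or $U'$.
A child that met both would contain both, and hence all of $T$, which is impossible.
So $U$ and $U'$ are unions of children.
If the node had several owners, primality would force $T$ to be the whole node and $U, U'$ to be single children, contradicting $m \geq 3$.
So the node is causal, and its owner is $i$ because $\rho \in A_i$.

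For the last claim, suppose that all nodes are causal.
Then each branching probability depends on a single module, and together they determine $P_\theta$.
If some node is not causal, saturation lets us change its branching probabilities slightly while fixing those of all other nodes.
By the first part, this changes no conditional probability that depends on a single module. \qed

\subsection{Proof of Proposition~\ref{prop:elliptic}}

We use a consequence of the Vandermonde determinant: the $(m-1)$th powers of any $m$ nonzero, pairwise non-proportional affine functions of one variable are linearly independent.

The probability of a nonempty event $T$ is the symmetric multi-affine polynomial
\begin{equation*}
F(\lambda) = \sum_{c \in T} w_c \prod_{r=1}^{m-1} (h_c - \lambda_r), \qquad w_c \neq 0.
\end{equation*}
Suppose that $T$ is stable.
For $\lambda_r$ and $\lambda_s$ in different modules, $F \, \partial_r \partial_s F = \partial_r F \, \partial_s F$ on an open set, hence everywhere.
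By symmetry this holds for all $r \neq s$.
The polynomial $F(z, \dots, z)$ is nonzero.
Near a diagonal point where it does not vanish, $\log |F|$ is a sum of functions of single coordinates.
Therefore $F(\lambda) = \kappa \prod_r f(\lambda_r)$ for a constant $\kappa$ and an affine function $f$.
On the diagonal,
\begin{equation*}
\sum_{c \in T} w_c (h_c - z)^{m-1} = \kappa f(z)^{m-1}.
\end{equation*}
If $2 \leq |T| \leq m - 1$, this is a nontrivial relation among at most $m$ such powers, which is impossible.
So the canonical tree has one internal node, which is not causal, and Theorem~\ref{thm:predictors} applies. \qed

\section{Failure cases without saturation}
\label{app:failure}

The two models below are factorized, hence invariant, but not saturated.
They show that our hypotheses cannot simply be omitted.

For the linear setting, let $X = (X_1, X_2) \in \RR^3 \times \RR^3$, and use the classical nilpotent family
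\begin{equation*}
M_{r,s} = \begin{pmatrix} 0 & r & 0 \\ s & 0 & r \\ 0 & -s & 0 \end{pmatrix}.
\end{equation*}
Define $p_\theta(x) = \mathcal N(x_1;\, M_{r,s} x_2, \Gamma_1) \, \mathcal N(x_2;\, t x_1, \Gamma_2)$, with modules $(r, s, \Gamma_1)$ and $(t, \Gamma_2)$.
This is a density, because $\det(I - t M_{r,s}) = 1$.
At covariance $I$, it satisfies both conditions of Theorem~\ref{thm:sparse}, with $k = 2$ and $d = 6$.

Suppose that it had the form \eqref{eq:sem}.
Its score spaces would then lie in those of a saturated invariant model.
In the notation of Appendix~\ref{app:linear}, $Q_1$ and $Q_2$ would project on $X_1$ and $X_2$.
The space $L_{12}$ would contain the blocks $M_{r,s}$, and $L_{21}$ would contain the identity block.
By Step 5 of that appendix, $M_{1,0} M_{0,1} = \mathrm{Diag}(1, -1, 0)$ would be nilpotent, which is false.
So the feedback between $X_1$ and $X_2$ cannot be removed by a linear change of variables.

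For the nonlinear setting, take three modules $s, t, u \in (0,1)$ and five outcomes:
\begin{equation*}
p_{s,t,u} = \big(\, stu, \;\; (1-s)(1-t)(1-u), \;\; s(1-t), \;\; t(1-u), \;\; u(1-s) \,\big).
\end{equation*}
The same cyclic pattern appears in the classical processes without causal order of \cite{baumeler}.
At $s = t = u = \frac12$, the three scores are proportional to
\begin{equation*}
a_1 = (1, -1, 1, 0, -1), \quad a_2 = (1, -1, -1, 1, 0), \quad a_3 = (1, -1, 0, -1, 1).
\end{equation*}
The only mean-zero direction orthogonal to them is $v = (3, 3, -1, -1, -1)$, and $\EE[v a_i a_j] = 1$ for all $i \neq j$.
If this were a tree model, freeing the parameters of its nodes would give a system with $a_i \in A_i$.
One of the three spaces would then contain $v$, contradicting the definition of a system.
So this model is not a tree model of any kind.

\end{document}
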